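# WHOLE CONNECTIONS IN A NETWORK MARKET: WITH ELASTIC QUALITY OF SERVICE, THE COST OF ROUNDING DOES NOT GROW WITH THE NETWORK

Claude

*Autonomous unpublished manuscript*

Market models of connection-oriented networks treat the number of connections as a real number, although only whole connections can be set up. We ask how much spare capacity closes this gap when providers may redistribute a connection's Quality of Service (QoS) along its fixed route. We assume that QoS is $q$-elastic: a cut on one resource can be offset on the others at least as well as when link delays are proportional to (reservation)$^{-q}$. We prove that every fractional allocation is then the mean of a lottery over integer allocations that meet all QoS guarantees. On every resource, each outcome exceeds the fractional load by at most $O(q^6)$ times the largest single reservation. The bound is independent of the number of resources, the route lengths, and the capacities. Suppose also that no reservation exceeds a fraction $\varepsilon$ of capacity, and that utilities are additive across services, concave, nondecreasing, and linear between integers. Then indivisibility costs a fraction $O(q^6\varepsilon)$ of welfare. The order in $\varepsilon$ is optimal, and the capacity bound must grow at least linearly in $q$. The result is one of existence, and its constants are large.

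## 1. INTRODUCTION

In the economy of Thomas, Teneketzis, and MacKie-Mason (2002), service providers buy bandwidth and buffers, assemble them into connections with end-to-end guarantees, and sell the connections to users. Two features of that model concern us. The number of connections sold is a real variable, so an equilibrium need not be implementable. And a guarantee is met by a whole *set* of reservation vectors, so a provider who is short of one resource can use more of another. We ask whether the second feature cures the first.

Existing work on indivisibility mostly treats the bundle behind each unit of demand as fixed. Let $h$ be the largest number of resources in a bundle.

The Shapley–Folkman argument (Starr 1969) gives errors that grow with the number of goods, as does the approximate equilibrium of Budish (2011). Iterated rounding gives an excess of $O(h)$ units per resource (Beck and Fiala 1981). Nguyen, Peivandi, and Vohra (2016) obtain a lottery with prescribed marginals and an excess of at most $h-1$ units; theirs is the statement closest in form to ours. Discrepancy methods bring the dependence down to about $\sqrt h$ (Banaszczyk 1998), and Hadamard matrices show that $\sqrt h$ cannot be avoided (see Spencer 1985). Independent rounding needs spare capacity of order $\sqrt{R\log L}$ on $L$ resources of large capacity $R$ (Raghavan and Thompson 1987). Recent guarantees for posted prices on routes also depend on the size of the network (Fotakis et al. 2025).

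How to divide a QoS budget along a route has been studied separately (Lorenz and Orda 2002). When link delay is inversely proportional to the reservation, feasibility is a matrix inequality (§4.2). The solution of the Kadison–Singer problem then applies (Marcus et al. 2015, Kyng et al. 2020), and gives rounding with spare capacity of order $\sqrt R$ for any $L$ and $h$. This is the strongest network-independent bound that we can derive from the literature.

Our contributions are: (1) a rounding theorem in which $\sqrt R$ is replaced by a constant, for every fixed elasticity exponent; (2) the resulting optimal rate for the welfare loss; and (3) examples showing that the hypotheses are needed.

The proof borrows the separation argument of Carr and Vempala (2002), martingale rounding (Gandhi et al. 2006), correction of earlier random errors by later decisions (Jasin and Kumar 2012), and repair by deletion (Bansal et al. 2012). Its new element is that the random imbalance on a resource is absorbed by redistributing QoS, at a cost of second order.

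Section 2 gives the model and §3 the main theorem. Section 4 treats welfare, prices, and lower bounds, and §5 discusses what remains open. Three propositions are proved in the appendices.

## 2. PROBLEM FORMULATION

Let $\mathbf L$ be a finite set of resources, each being one kind of resource at one link. Let $\mathbf J$ be a finite set of connection types, each belonging to one user. Type $j$ uses a nonempty set $V_j\subseteq\mathbf L$, and $\mathbf F_j$ is the set of reservation vectors that meet its guarantee. With capacities $R_l$ and welfare function $W$, the problem of Thomas et al. is

$$\max_{x\ge0,\ r_j\in\mathbf F_j} W(x)\quad\text{subject to}\quad \sum_j x_jr_{jl}\le R_l,\quad l\in\mathbf L. \tag{MAX 1}$$

Fix an allocation $(\bar x,\bar r)$, not necessarily optimal, with $\bar r_j$ positive on $V_j$ and zero elsewhere. Discard unused resources, and write

$$\bar X_l=\sum_j\bar x_j\bar r_{jl},\qquad \rho_l=\max_j\bar r_{jl}.$$

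The coordinatewise product of vectors is denoted by $\circ$. Fix a real number $q\ge1$.

**ASSUMPTION (A1)** ($q$-elasticity). *For each $j$ there are positive weights $\bar w_{jl}$, $l\in V_j$, with sum 1, such that $\mathbf F_j$ contains the set*

$$E_j=\Big\{\bar r_j\circ\zeta:\ \zeta>0,\ \sum_{l\in V_j}\bar w_{jl}\,\zeta_l^{-q}\le1\Big\}.$$

The set $E_j$ is convex; $\mathbf F_j$ need not be. The assumption weakens as $q$ grows. The following criterion covers additive guarantees. We omit the index $j$.

**PROPOSITION 2.1.** *Let $\mathbf F=\{z:\sum_{l\in V}\varphi_l(z_l)\le d\}$ contain $\bar r$, and let $0<\beta\le1$. Suppose that $\varphi_l'(z)<0$ and $-z\varphi_l''(z)/\varphi_l'(z)\le1+q$ for $z>(1-\beta)\bar r_l$. Take $\bar w_l$ proportional to $-\bar r_l\varphi_l'(\bar r_l)$. Then (A1) holds if $\beta=1$, or if $q>\beta^{-1}\ln(1/\min_l\bar w_l)$.*

**PROOF.** If $\sum_l\bar w_l\zeta_l^{-q}\le1$, then $\zeta_l\ge\bar w_l^{1/q}>1-\beta$. The function $-z^{1+q}\varphi_l'(z)$ is nondecreasing on the stated range. Integration gives

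$$\varphi_l(\bar r_l\zeta_l)-\varphi_l(\bar r_l)\le-\bar r_l\varphi_l'(\bar r_l)\,(\zeta_l^{-q}-1)/q.$$

The right-hand sides have a nonpositive sum. □

Thus a link delay equal to a constant plus $\gamma_l/z$ is 1-elastic on any route. The queueing delay $\gamma_l/(z-z_l^0)$ is also covered if $z^0_l\le(1-\alpha)\bar r_l$. Taking $\beta=\alpha/2$ gives $q=O(\alpha^{-1}\log(2/\min_l\bar w_l))$, which is $O(\alpha^{-1}\log 2h)$ for $h$ identical links with equal reservations.

## 3. EXISTENCE OF AN INTEGER ALLOCATION

**THEOREM 3.1.** *There is an absolute constant $C_0$ with the following property. Under (A1) there is a random allocation $(y,z)$ such that $\mathbb E\,y=\bar x$ and, in every outcome,*

$$y_j\in\{\lfloor\bar x_j\rfloor,\lceil\bar x_j\rceil\},\qquad z_j\in\mathbf F_j,\qquad z_j\le C_0\bar r_j,$$

$$\sum_jy_jz_{jl}\le\bar X_l+C_0q^6\rho_l\quad\text{for all }l\in\mathbf L. \tag{1}$$

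Only the part of $E_j$ with $\zeta\le C_0$ is used, so the sets $\mathbf F_j$ may be compact, as they are in Thomas et al.

**PROOF.** There are four steps. We (i) reduce the claim to a deterministic one, (ii) find prices at which every fractionally served connection is marginal, (iii) round those connections with small expected QoS violations, and (iv) remove the violations. Throughout,

$$G=e^8,\qquad A=G^{1/q},\qquad K=96G^4.$$

**(i) Reduction.** Give the reservation $\bar r_j$ to $\lfloor\bar x_j\rfloor$ connections of type $j$. If one more is admitted later, average the reservations within the type. This changes no load, and it preserves the guarantee because $E_j$ is convex. We may therefore assume $0<\bar x_j<1$ for all $j$.

Call $S\subseteq\mathbf J$ *admissible* if its members have reservations $z_j\in E_j$, $z_j\le C_0\bar r_j$, that satisfy (1) with $y=\mathbf 1_S$. We must show that $\bar x$ is a convex combination of indicators of admissible sets. There are finitely many such sets, and their subsets are admissible. By separation, it suffices to find, for each vector $c>0$, an admissible $S$ with

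$$c(S):=\sum_{j\in S}c_j\ \ge\ c\cdot\bar x. \tag{2}$$

Fix $c$, and choose the unit of each resource so that $\rho_l=1/(16G)$.

**(ii) Prices.** An ordinary equilibrium for the values $c$ might assign very large reservations on cheap resources. We prevent this by a fictitious tax $T_j$ on reservations above $\bar r_j$.

**PROPOSITION 3.1.** *For each $\sigma>0$ there are $x\in[0,1]^{\mathbf J}$, prices $\lambda\ge0$, numbers $T_j\ge0$, and reservations $r_j\in E_j$ with $r_j\le16G\bar r_j$, such that*

$$\sum_jx_jr_{jl}\le\bar X_l+\sigma,\qquad \sum_jx_j(c_j-T_j)\ge c\cdot\bar x+\sigma\sum_l\lambda_l. \tag{3}$$

*For each $j$ in $\mathbf J'=\{j:0<x_j<1\}$ there are positive weights $w_{jl}$ on $V_j$ with sum 1, and a set $B_j\subseteq V_j$, such that $E_j=\{r_j\circ\zeta:\sum_lw_{jl}\zeta_l^{-q}\le1\}$ and*

$$\lambda_lr_{jl}\le2c_jw_{jl}\ \ (l\in V_j),\qquad \lambda_lr_{jl}\ge c_jw_{jl}/2\ \ (l\in V_j\setminus B_j), \tag{4}$$

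$$w_j(B_j)\le1/(8G),\qquad c_jw_j(B_j)\le4qT_j. \tag{5}$$

We choose $\sigma$ below. In our units $r_{jl}\le1$. Connections with $x_j=1$ are admitted with reservation $r_j$, and those with $x_j=0$ are rejected. For $j\in\mathbf J'$ define

$$\delta_j(\zeta)=\sum_lw_{jl}\zeta_l^{-q},\qquad \Gamma_j(\zeta)=\sum_lw_{jl}(\zeta_l^{-q}-G)_+,\qquad D_j=(\delta_j-1)_++\Gamma_j.$$

Thus $D_j$ charges for a violated guarantee and for deep cuts. Let $X_l=\sum_{j\in\mathbf J'}x_jr_{jl}$. For $s>0$, an *$s$-configuration* is a set $S\subseteq\mathbf J'$ with vectors $\zeta_j\in(0,A]^{V_j}$, $j\in S$, such that

$$\sum_{j\in S}r_{jl}\zeta_{jl}\le X_l+s\quad\text{for all }l.$$

**(iii) Rounding.**

**PROPOSITION 3.2.** *There is an absolute constant $C_1\ge1$ such that, for $s\ge C_1q^4$, there are a random $s$-configuration and numbers $\eta_{jl}\ge0$ with*

$$\mathbb P(j\in S)\ge x_j-\sum_lw_{jl}\eta_{jl},\qquad \mathbb E\big[\mathbf 1_{j\in S}D_j(\zeta_j)\big]\le\sum_lw_{jl}\eta_{jl}, \tag{6}$$

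$$\eta_{jl}\le C_1q^2x_j/\sqrt s,\qquad \sum_jr_{jl}\eta_{jl}\le C_1q^2\sqrt s. \tag{7}$$

The last bound does not grow with the load $X_l$. This is the source of the additive constant in (1).

**(iv) Repair.**

**PROPOSITION 3.3.** *For each $s>0$ there is an $s$-configuration $(S^*,\zeta^*)$ with $\delta_j(\zeta_j^*)\le1$ for all $j\in S^*$, such that every $s$-configuration $(S,\zeta)$ satisfies*

$$c(S^*)\ge\sum_{j\in S}c_j\big(1-KD_j(\zeta_j)\big)-K\sum_l\lambda_l. \tag{8}$$

Take the expectation of (8) over the configuration of Proposition 3.2. By (6),

$$c(S^*)\ge\sum_{j\in\mathbf J'}c_jx_j-(K+1)\sum_{j\in\mathbf J'}\sum_lc_jw_{jl}\eta_{jl}-K\sum_l\lambda_l.$$

For $l\notin B_j$ use (4) and the second bound in (7). For $l\in B_j$ use (5) and the first bound in (7). This gives

$$\sum_{j\in\mathbf J'}\sum_lc_jw_{jl}\eta_{jl}\le2C_1q^2\sqrt s\sum_l\lambda_l+\frac{4C_1q^3}{\sqrt s}\sum_{j\in\mathbf J'}x_jT_j.$$

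Choose $\sqrt s=4(K+1)C_1q^3$ and $\sigma=2(K+1)C_1q^2\sqrt s+K$. Both depend only on $q$, and

$$c(S^*)\ge\sum_{j\in\mathbf J'}x_j(c_j-T_j)-\sigma\sum_l\lambda_l.$$

By (3), the set $S^*\cup\{j:x_j=1\}$ satisfies (2). Its reservations lie in the sets $E_j$ and are at most $16G^2\bar r_j$. Its load on $l$ is at most $\bar X_l+\sigma+s$, and $\sigma+s=O(q^6)\rho_l$. The set is therefore admissible for a suitable absolute $C_0$. □

## 4. THE MARKET WITH WHOLE CONNECTIONS

### 4.1. Welfare and Prices

Only whole connections yield utility, so we value fractional quantities by interpolation.

**ASSUMPTION (A2).** *$W(x)=\sum_ju_j(x_j)$, where each $u_j$ is concave, nondecreasing, zero at zero, and linear between consecutive integers.*

**COROLLARY 4.1.** *Let $(\bar x,\bar r)$ be feasible for (MAX 1), with $\rho_l\le\varepsilon R_l$ for all $l$. Under (A1) and (A2), there is a feasible $(y,z)$ with $y$ integer and*

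$$W(y)\ge(1-C_0q^6\varepsilon)\,W(\bar x).$$

**PROOF.** We may assume that $t=1-C_0q^6\varepsilon$ is positive. Apply Theorem 3.1 to $(t\bar x,\bar r)$. Every outcome respects the capacities, and $\mathbb EW(y)=W(t\bar x)\ge tW(\bar x)$. □

Suppose now that $(\bar x,\bar r)$ is a competitive equilibrium satisfying (A1) and (A2), with resource prices $\bar\lambda$ and service prices $p_j=\bar\lambda\cdot\bar r_j$. A user who demands a fractional $\bar x_j$ is indifferent between its floor and its ceiling. Hence, in every outcome of Theorem 3.1, each user receives a quantity that is optimal at the equilibrium prices. Only the providers depart from their optimum. By (1), their expected expenditure exceeds their expected revenue by at most $C_0q^6\sum_l\bar\lambda_l\rho_l$.

### 4.2. Limits of the Result

**The rate in $\varepsilon$ is optimal.** Take one resource of capacity $n+\frac12$, connections that need one unit each, and linear utility. Then $\varepsilon=1/(n+\frac12)$, and the relative loss is $\varepsilon/2$.

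**Elasticity is needed.** Take $n$ connections, $n$ even, with $\bar x_j=\frac12$. For every set of $n/2$ connections, create a resource on which exactly these connections reserve one unit. Then $\bar X_l=n/4$, and each connection uses $h<2^n$ resources.

Any lottery with mean $\bar x$ has an outcome with at least $n/2$ connections, and some resource then carries $n/2$ of them. If its spare capacity is at most $n/8$, one of these connections receives at most $3/4$. That violates the guarantee in each of three cases:

- the reservations are rigid;
- the links have queueing delay with $z_l^0=3/4$;
- $\mathbf F_j=E_j$ with equal weights and $q\ge3n$, since $(4/3)^{3n}>2^n$.

So no constant works for rigid reservations, queueing delays can require spare capacity of order $\log h$, and $q^6$ in (1) cannot be replaced by $o(q)$.

**The reservations themselves must be small.** Let $\mathbf F_j=\{z:\sum_l\gamma_{jl}/z_l\le1\}$ and $v_{jl}=(\gamma_{jl}/R_l)^{1/2}$. The least cost of type $j$ at prices $\lambda$ is $(\sum_l\sqrt{\gamma_{jl}\lambda_l})^2$. By separation and the nonnegativity of the $v_j$, a vector $x$ is feasible exactly when

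$$\sum_jx_jv_jv_j^{\mathsf T}\preceq I.$$

The condition $\rho_l\le\varepsilon R_l$ implies $|v_j|^2\le\varepsilon$. From this weaker condition, Kyng et al. (2020) yields a rounding that is feasible for capacities $(1+O(\sqrt\varepsilon))R$. The weaker condition cannot give our linear rate, as the next example shows.

Let $\varepsilon=1/k^2$ for an integer $k\ge2$, and let all capacities be 1. There are $2k^2$ connections with $\bar x_j=\frac12$. Connection $j$ uses a common resource $0$ and a separate resource $j$, and its guarantee is

$$\varepsilon\Big(1-\frac1{2k}\Big)\frac1{z_0}+\frac{\varepsilon}{z_j}\le1.$$

Resource $j$ also carries $k^2-k$ fully admitted single-resource connections of size $\varepsilon$. The reservations $(z_0,z_j)=(\varepsilon,2/k)$ are feasible, and all $|v_j|^2\le2\varepsilon$.

Enlarge the capacities to $1+1/(10k)$. Any lottery with mean $\bar x$ sometimes admits at least $k^2$ of the two-resource connections. One of them then has $z_0\le(1+1/(10k))\varepsilon$ and $z_j\le1.1/k$. Its delay is at least $1-0.6/k+1/(1.1k)>1$. Thus spare capacity of order $\sqrt\varepsilon$ is necessary here.

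## 5. CONCLUSIONS—REFLECTIONS

Substitution among resources lets providers minimize cost, and we have shown that it also absorbs indivisibility. For a fixed elasticity exponent, a bounded number of spare reservations per resource suffices in every network. We comment on three features of the result.

(1) *Constants.* We have not optimized $C_0$, and the value given by the proof is far too large for engineering use. The true dependence on $q$ lies between $q$ and $q^6$. For queueing delays on identical links with equal reservations and fixed $\alpha$, this leaves a gap between $\log h$ and $\log^6h$.

(2) *Decentralization.* The rounding in Appendix B requires only one broadcast number per resource in each round. The separation and repair steps are centralized, and we claim no running time for them. A price adjustment process that attains (1) remains to be found.

(3) *Preferences.* Theorem 3.1 makes no assumption on utilities, but Corollary 4.1 does. Complementarity among a user's services, or curvature between integers, can cause a further loss that we do not bound.

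## APPENDIX A

### Proof of Proposition 3.1

Put $U=(8G)^{1/q}$ and $\nu=U^{-(q+1)}/2$. Define

$$f_j(z)=\Big(\sum_l\bar w_{jl}(\bar r_{jl}/z_l)^q\Big)^{-1/q},$$

with value zero if a coordinate in $V_j$ vanishes. This power mean is continuous, concave, and positively homogeneous, and $E_j=\{f_j\ge1\}$. Consider

$$\max\ \sum_jc_j\Big[x_j-\nu\sum_l\bar w_{jl}\big(z_{jl}/\bar r_{jl}-x_j\big)_+\Big] \tag{MAX 2}$$

subject to $0\le x_j\le1$, $z_j\ge0$, $x_j\le f_j(z_j)$, and $\sum_jz_{jl}\le\bar X_l+\sigma$.

This is a concave program on a compact set, and the origin satisfies the capacity constraints strictly. It therefore has a solution $(x,z)$ and capacity multipliers $\lambda\ge0$. Define

$$\tau_j(r)=\nu c_j\sum_l\bar w_{jl}(r_l/\bar r_{jl}-1)_+.$$

Let $r_j=z_j/x_j$ if $x_j>0$. If $x_j=0$, optimality forces $z_j=0$, and we let $r_j=\bar r_j$. Put $T_j=\tau_j(r_j)$. The optimal value is $\sum_jx_j(c_j-T_j)$, and it equals the maximum of the Lagrangian. Evaluating the Lagrangian at $(\bar x_j,\bar x_j\bar r_j)_j$, where no tax is paid, gives (3).

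Fix $j$ with $x_j>0$, and drop the index. Since the solution maximizes the Lagrangian, $r$ minimizes $\lambda\cdot r+\tau(r)$ over $E$. The minimum $p$ satisfies $p\le c$, with equality if $x<1$.

Write $\xi_l=r_l/\bar r_l$ and $w_l=\bar w_l\xi_l^{-q}$. The optimality conditions give $\kappa\ge0$ and $\chi_l\in[0,1]$ such that

$$\lambda_lr_l+\nu c\,\chi_l\bar w_l\xi_l=\kappa w_l. \tag{A.1}$$

Here $\chi_l=0$ if $\xi_l<1$, $\chi_l=1$ if $\xi_l>1$, and $\sum_lw_l=1$ if $\kappa>0$. Sum (A.1) over $l$ and use $(\xi_l-1)_+\le\chi_l\xi_l\le(\xi_l-1)_++1$ to obtain

$$p\le\kappa\le p+\nu c\le(1+\nu)c.$$

If $\xi_l>1$, then (A.1) gives $\xi_l^{q+1}\le(1+\nu)/\nu\le3U^{q+1}$. Hence $\xi_l\le2U\le16G$ for every $l$.

Now let $0<x<1$. Then $\kappa\ge c>0$, so $\sum_lw_l=1$. The stated description of $E$ follows from the definition of $w$. The first inequality in (4) follows from (A.1). The second holds if we define $B=\{l:\lambda_lr_l<cw_l/2\}$.

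For $l\in B$, (A.1) gives $\nu\bar w_l\xi_l>w_l/2$, that is, $\xi_l>U$. Therefore $w(B)\le U^{-q}=1/(8G)$. Also $1-1/U\ge1-e^{-1/q}\ge1/(2q)$, so

$$T\ge(1-1/U)\,\nu c\sum_{l\in B}\bar w_l\xi_l\ge c\,w(B)/(4q).$$

This proves (5). □

## APPENDIX B

### Proof of Proposition 3.2

Below, $C$ denotes absolute constants, $\mu_t=(3/4)^t$, and $\|\cdot\|_k$ is the $L^k$ norm. We assume $s\ge q^4$.

**The process.** Start with $S_0=\mathbf J'$ and $\zeta_{jl}=x_j$. In round $t=0,1,\dots$, define for $j\in S_t$

$$a_j=\delta_j(\zeta_j)^{-1/q},\qquad g_j=\frac{1-a_j}{1+a_j},\qquad \pi_j=1-g_j,\qquad m_{jl}=r_{jl}\zeta_{jl}.$$

The *level* $a_j$ is the fraction of a connection that the holding $m_j$ can support. Initially $a_j=x_j$.

Draw independent Bernoulli variables $I_j$ with means $\pi_j$, and let $S_{t+1}=\{j\in S_t:I_j=1\}$. Each resource computes

$$\theta_l=\sum_{j\in S_t}g_jm_{jl},\qquad N_l=\sum_{j\in S_t}\frac{m_{jl}}{\pi_j}(I_j-\pi_j),\qquad H_l=\frac{N_l}{\theta_l+s}.$$

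Let $\hat H_l$ be the point of $[-1/(2q),1/(2q)]$ nearest to $H_l$. Each survivor updates

$$\zeta_{jl}\leftarrow\zeta_{jl}\,(1-g_j\hat H_l)/\pi_j.$$

**Bounds valid on every path.** The numbers $\omega_{jl}=w_{jl}(a_j/\zeta_{jl})^q$ sum to 1 over $l$. A survivor's new level is

$$a_j'=\frac{1+a_j}2\Big(\sum_l\omega_{jl}(1-g_j\hat H_l)^{-q}\Big)^{-1/q}. \tag{B.1}$$

Thus $|a_j'-(1+a_j)/2|\le(1-a_j)/4$. It follows that $0<1-a_j'\le\frac34(1-a_j)$ and $a_j'\ge\frac14$. In round $t$ we have $g_j\le1-a_j\le\mu_t$.

In one round, the ratio $\zeta_{jl}/a_j$ is multiplied or divided by at most

$$\frac{1+g_j/(2q)}{1-g_j/(2q)}\le e^{2\mu_t/q}.$$

Since $\sum_t\mu_t=4$, at all times

$$A^{-1}\le\zeta_{jl}/a_j\le A,\qquad \omega_{jl}\le Gw_{jl},\qquad m_{jl}/\pi_j\le G. \tag{B.2}$$

Let $S=\bigcap_tS_t$. For $j\in S$ the vectors $\zeta_j$ converge, because the $g_j$ are summable. The limit $\zeta_j^\infty$ lies in $[A^{-1},A]^{V_j}$ and satisfies $\delta_j(\zeta_j^\infty)=1$.

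For $t\ge1$, $\theta_l$ is within absolute constant factors of $\sum_{j\in S_t}r_{jl}(1-a_j)$. This sum is multiplied by at most $3/4$ in every round. Consequently:

**(P)** On every path and for every $y>0$, at most $C$ rounds have $\theta_l\in[y,2y]$.

**Moments in one round.** Condition on the history before round $t$, and omit the index $l$. Put

$$N'=\sum_jg_j(m_j/\pi_j)(I_j-\pi_j).$$

The terms of $N$ are independent, centered, and bounded by $G$, with total variance at most $G\theta$. The same is true of $N'/\mu_t$. The moment form of Bernstein's inequality (Boucheron et al. 2013, Chapter 2) bounds the $L^k$ norm of a sum of independent centered terms, bounded by $b$ and of total variance $v$, by $C(\sqrt{kv}+kb)$. Hence, for $k\ge1$,

$$\|N\|_k\le Ck\sqrt{\theta+1},\qquad \|N'\|_k\le Ck\mu_t\sqrt{\theta+1}. \tag{B.3}$$

These bounds remain valid if we also condition on $I_j=1$ for one $j$, since that changes a single bounded term. We shall also use

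$$|H-\hat H|\le8q^3H^4. \tag{B.4}$$

**Survival probabilities.** For $|u|\le1/(2q)$ we have $(1+u)^{-q}\le1-qu+8q^2u^2$. Also $y^{-1/q}\ge1-(y-1)/q$ for $y>0$. So (B.1) gives

$$a_j'\ge\frac{a_j}{\pi_j}\Big(1-\sum_l\omega_{jl}\big(g_j\hat H_l+8qg_j^2\hat H_l^2\big)\Big).$$

Conditional on $I_j=1$, the mean of $N_l$ is $g_jm_{jl}/\pi_j\le G\mu_t$. By (B.3) and (B.4), under the same conditioning,

$$\mathbb E\hat H_l\le\frac{G\mu_t}{\theta_l+s}+\frac{Cq^3}{(\theta_l+s)^2},\qquad \mathbb E\hat H_l^2\le\frac C{\theta_l+s}.$$

Therefore, given the history,

$$\mathbb E[I_ja_j']\ge a_j-C\sum_lw_{jl}\,a_jg_jQ_l,\qquad Q_l:=\frac{q\mu_t}{\theta_l+s}+\frac{q^3}{(\theta_l+s)^2}.$$

The product $\mathbf 1_{j\in S_t}a_j$ starts at $x_j$, is bounded, and tends to $\mathbf 1_{j\in S}$. Summing over rounds proves the first inequality in (6), with

$$\eta'_{jl}=C\,\mathbb E\sum_t\mathbf 1_{j\in S_t}a_jg_jQ_l$$

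in place of $\eta_{jl}$.

We have $Q_l\le2q/s$ and $\mathbb P(j\in S_1)\le2x_j$, so $\eta'_{jl}\le Cqx_j/s$. By (B.2), $\sum_{j\in S_t}r_{jl}a_jg_j\le A\theta_l$. By (P), $\sum_t\theta_l/(\theta_l+s)^2\le C/s$. Hence

$$\sum_jr_{jl}\eta'_{jl}\le C(q+q^3/s)\le Cq.$$

**Loads.** The load $\sum_{j\in S_t}m_{jl}$ of resource $l$ starts at $X_l$. Its change in round $t$ is

$$\Delta_t=N-\hat H(\theta+N')=(\theta+s)(H-\hat H)+s\hat H-\hat HN'.$$

By (B.3), (B.4), and Hölder's inequality, the three terms have conditional $L^q$ norms at most

$$\frac{Cq^7(\theta+1)^2}{(\theta+s)^3},\qquad \frac{Cqs\sqrt{\theta+1}}{\theta+s},\qquad Cq^2\mu_t.$$

Since $s\ge q^4$, the first bound is at most a constant times the second. In particular $\|\Delta_0\|_q\le Cq\sqrt s$, even conditional on $j\in S_1$.

For $t\ge1$ we have $\pi_j\ge2/5$, so the holding $m_j$ grows by at most $4g_jm_j$. Thus $\Delta_t\le4\theta$ always. It follows that, for $t\ge1$, the conditional $L^q$ norm of $(\Delta_t)_+$ is at most

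$$\beta_t=Cq\,\psi(\theta)+Cq^2\mu_t,\qquad \psi(\theta)=\begin{cases}\theta,&\theta\le1,\\ s\sqrt\theta/(\theta+s),&\theta>1.\end{cases}$$

The sum of $\psi$ over dyadic arguments is $O(\sqrt s)$. By (P), $\sum_{t\ge1}\beta_t\le Cq\sqrt s$ on every path. Hölder's inequality gives

$$\Big(\sum_{t\ge1}(\Delta_t)_+\Big)^q\le\Big(\sum_{t\ge1}\beta_t\Big)^{q-1}\sum_{t\ge1}(\Delta_t)_+^q\,\beta_t^{1-q}.$$

Each $\beta_t$ is determined before round $t$. So, given the outcome of round 0, the right-hand side has expectation at most $(Cq\sqrt s)^q$. With $e_l=\sum_{t\ge0}(\Delta_t)_+$, we conclude that

$$\|e_l\|_q\le Cq\sqrt s\quad\text{conditional on }j\in S_1. \tag{B.5}$$

**The final cut.** Put $b_l=e_l/(X_l+s)$ and $\zeta_{jl}=\zeta^\infty_{jl}/(1+b_l)$. The limiting load is at most $X_l+e_l$, so $(S,\zeta)$ is an $s$-configuration. Since $(\zeta_{jl}^\infty)^{-q}\le G$ and $\delta_j(\zeta_j^\infty)=1$,

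$$D_j(\zeta_j)\le2G\sum_lw_{jl}\big((1+b_l)^q-1\big).$$

If $s\ge C_1q^4$ with $C_1$ large, (B.5) gives $q\|b_l\|_q\le1$ conditional on $j\in S_1$. Under that conditioning,

$$\mathbb E(1+b_l)^q-1\le(1+\|b_l\|_q)^q-1\le2q\|b_l\|_q.$$

Since $S\subseteq S_1$ and $\mathbb P(j\in S_1)\le2x_j$, the second inequality in (6) holds with

$$\eta''_{jl}=Cq^2x_j\sqrt s/(X_l+s)$$

in place of $\eta_{jl}$. Then $\eta=\eta'+\eta''$ satisfies (6) and (7) for a large enough absolute $C_1$. □

## APPENDIX C

### Proof of Proposition 3.3

For an $s$-configuration let $Y_l=\sum_{j\in S}r_{jl}\zeta_{jl}$, and define

$$\Phi(S,\zeta)=\sum_{j\in S}c_j\big(1-KD_j(\zeta_j)\big)-32G^2\sum_l\lambda_l\,(Y_l-X_l-s+A)_+.$$

There are finitely many sets $S$. For each of them, $\Phi$ is continuous and tends to $-\infty$ when a coordinate of $\zeta$ tends to zero. So $\Phi$ has a maximizer $(S^*,\zeta^*)$.

Each positive part in the last sum is at most $A$, and $32G^2A\le K$. Thus $c(S^*)\ge\Phi(S^*,\zeta^*)\ge\Phi(S,\zeta)$ implies (8).

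It remains to show that every guarantee holds at the maximizer. Suppose that $\delta_j(\zeta_j^*)>1$ for some $j\in S^*$. Write $\zeta=\zeta_j^*$ and drop the index $j$. Let $Z$ be the set of resources in $V$ that are full, meaning that $Y_l=X_l+s$.

*Resources that are not full.* Suppose that $l\in V\setminus Z$ and $\zeta_l<A$. A small increase of $\zeta_l$ is feasible. By (4), and because $A^{q+1}\le G^2$, it raises $\Phi$ at a rate of at least

$$Kcq\,w_lA^{-q-1}-32G^2\lambda_lr_l\ge(96-64)\,G^2cw_l>0.$$

Hence $\zeta_l=A$ on $V\setminus Z$. These resources contribute at most $1/G\le1/4$ to $\delta(\zeta)$.

*Full resources.* We have $r_l\zeta_l\le A$. Deleting the connection therefore raises $\Phi$ by at least

$$-c+Kc\,\Gamma(\zeta)+32G^2\sum_{l\in Z}\lambda_lr_l\zeta_l,$$

which cannot be positive. Together with (4), this gives

$$\Gamma(\zeta)\le\frac1K\le\frac18,\qquad \sum_{l\in Z\setminus B}w_l\zeta_l\le\frac1{16G^2}.$$

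For each $l$ there are two cases. If $\zeta_l^{-q}>2G$, then $\zeta_l^{-q}\le2(\zeta_l^{-q}-G)$. Otherwise $\zeta_l\ge1/(2G)$, and $\zeta_l^{-q}\le2G\le4G^2\zeta_l$. Using (5), we obtain

$$\delta(\zeta)\le\frac14+2\Gamma(\zeta)+2G\,w(B)+4G^2\sum_{l\in Z\setminus B}w_l\zeta_l\le1,$$

a contradiction. □
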